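# A Short Proof of Closed-Loop Robustness for Convex Tube-based Koopman Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust Koopman model predictive controller (r-KMPC) of Zhang, Pan, Scattolini, Yu and Xu penalizes only an output of a lifted linear model, and chooses the nominal lifted state afresh at every step. Their main theorem states that the nominal variables converge to the origin and the real ones to the tube cross-sections. We give a short, self-contained proof in their setting: the model is observable, its errors lie in the design sets, and the online problem is a convex quadratic program that is feasible at the initial time. One projection inequality shows that the optimizers obey a stable linear recursion with a square-summable input. This also closes a gap in the original proof and yields an exponential rate. We further show that the accompanying point-wise convergence theorem is false with its printed gain condition, and prove it under a corrected one.

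## 1 Introduction

Convergence of model predictive control (MPC) is usually proved by showing that the optimal cost decreases by at least the stage cost [2]. In tube-based MPC [3], where the initial nominal state is a decision variable, this settles the matter if the stage cost is positive definite in the state. For semidefinite costs, the usual remedy is to add a storage function obtained from detectability [4,5]. Its dissipation inequality holds along trajectories of the model. It does not apply directly to re-optimized nominal states, which need not form a trajectory.

Koopman MPC [6] leads naturally to semidefinite costs, because the predictor has more states than the plant. Zhang et al. [1] combined it with the tubes of [3] to obtain r-KMPC. Later guarantees concern other controllers. Those in [7,8] start the prediction at the measured state and use proportional error bounds, while [9] builds tubes for bilinear models from contraction metrics.

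The main result of [1] is its Theorem 2, on closed-loop robustness. The proof there, which is the only one we know of, bounds the optimal cost, establishes its decrease, and concludes that the nominal output $\hat x_k$ and input $\hat u_k$ vanish. It then infers that the nominal lifted state $\hat s_k$ vanishes because the lifting satisfies $\Psi(0)=0$. However, $\hat s_k$ is a decision variable and need not equal $\Psi(\hat x_k)$, so this last step is unjustified.

We make two contributions. The first is a proof of that theorem, for an observable model and a convex, initially feasible online problem, in which all of these steps are replaced by the single inequality (8). It treats the whole optimizer at once, and needs no bounds on the value function, no storage function and no property of $\Psi$. The second concerns Theorem 3 of [1], on point-wise convergence. That statement cannot be proved as printed, so we give a counterexample and prove a corrected version.

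The ingredients are classical. Reading the terminal cost as an infinite tail goes back at least to [10], and treating predictions as states of an autonomous linear system to [11]. Bounding a squared step by the decrease of a squared norm is the standard device for products of projections; see [12]. Strong convexity of an MPC cost is used in [13], among others. Viewing the closed loop as a stable system with a vanishing input is the approach of [14]. Our contribution is to combine these ideas to control the re-optimization of the nominal state.

Section 2 recalls the controller and Section 3 contains the proofs. Section 4 gives two examples on the role of the hypotheses, and Section 5 concludes.

**Notation:** We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $\|x\|_Q^2=x^\top Qx$. The symbols $\oplus$ and $\ominus$ denote the Minkowski sum and the Pontryagin difference. For a set $\mathcal Z$, $x_k\to\mathcal Z$ means $\operatorname{dist}(x_k,\mathcal Z)\to0$. The space of square-summable sequences is $\ell^2$. A Schur stable linear system with input in $\ell^2$ has its state in $\ell^2$, by Young's inequality $\|a*b\|_{\ell^2}\le\|a\|_{\ell^1}\|b\|_{\ell^2}$.

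## 2 Control problem and preliminaries

### 2.1 Control problem

The plant $x^+=f(x,u)+w_o$ is subject to $x\in\mathcal X$ and $u\in\mathcal U$, where both sets are convex. Its lifted state $s=\Psi(x)\in\mathbb R^{n_\psi}$ satisfies

$$
s_{k+1}=As_k+Bu_k+\bar w_k,\qquad x_k=Cs_k+v_k,\qquad \bar w_k\in\bar{\mathcal W},\quad v_k\in\mathcal V. \tag{1}
$$

As in [1], the inclusions in (1) are part of the model. Our results do not depend on how the matrices and error sets were obtained.

**Assumption 1.** $(A,C)$ is observable.

This is part of Assumption 4 of [1]. None of the other numbered assumptions of that paper is used.

### 2.2 The r-KMPC controller

Fix $Q,R\succ0$, a horizon $N\ge1$, and a gain $K$ for which $F=A+BK$ is Schur stable. Let $P$ solve

$$
P-F^\top PF=C^\top QC+K^\top RK. \tag{2}
$$

Let $\mathcal Z_s$ be a convex robust positively invariant set, that is, $F\mathcal Z_s\oplus\bar{\mathcal W}\subseteq\mathcal Z_s$. (This inclusion is misprinted in reverse in [1].) Put

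$$
\mathcal Z_x=C\mathcal Z_s\oplus\mathcal V,\qquad
\mathcal S=\{\sigma: C\sigma\in\mathcal X\ominus\mathcal Z_x\},\qquad
\hat{\mathcal U}=\mathcal U\ominus K\mathcal Z_s .
$$

The sets $\mathcal S$ and $\hat{\mathcal U}$ are convex because $\mathcal X$ and $\mathcal U$ are. Let $\mathcal S_f$ be a convex terminal set with $F\mathcal S_f\subseteq\mathcal S_f\subseteq\mathcal S$ and $K\mathcal S_f\subseteq\hat{\mathcal U}$.

At time $k$ the controller minimizes

$$
V=\sum_{i=0}^{N-1}\big(\|C\sigma_i\|_Q^2+\|\nu_i\|_R^2\big)+\|\sigma_N\|_P^2 \tag{3}
$$

over $\sigma_0,\nu_0,\dots,\nu_{N-1}$, where $\sigma_{i+1}=A\sigma_i+B\nu_i$, subject to

$$
s_k-\sigma_0\in\mathcal Z_s, \tag{4}
$$

$$
(\sigma_i,\nu_i)\in\mathcal S\times\hat{\mathcal U}\quad(0\le i<N),\qquad \sigma_N\in\mathcal S_f. \tag{5}
$$

As in [1], the minimum is taken to be attained whenever the problem is feasible. By Lemma 1 below, this is automatic for closed sets. Denote the optimal $\sigma_0,\nu_0$ by $\hat s_k,\hat u_k$, and let $\hat x_k=C\hat s_k$. The applied input is

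$$
u_k=\hat u_k+K(s_k-\hat s_k). \tag{6}
$$

**Remark 1.** Convexity of $\mathcal Z_s$ and $\mathcal S_f$ is tacit in [1], where (3)–(5) is posed as the quadratic program of a standard linear tube MPC. We state it explicitly because Theorem 2 can fail without it; see Section 4.1.

## 3 Robust Koopman MPC as a minimum-norm problem

### 3.1 The space of plans

Extend each choice of decision variables to an infinite trajectory $z=(\sigma_i,\nu_i)_{i\ge0}$ of $\sigma_{i+1}=A\sigma_i+B\nu_i$ by setting $\nu_i=K\sigma_i$ for $i\ge N$. We call $z$ a *plan*. The plans form a finite-dimensional vector space $\mathcal H$, and the shift

$$
Tz=(\sigma_{i+1},\nu_{i+1})_{i\ge0}
$$

is a linear map of $\mathcal H$ into itself.

**Lemma 1 (The cost is a squared norm).** *Under Assumption 1, $|z|:=V(z)^{1/2}$ is the norm of an inner product $\langle\cdot,\cdot\rangle$ on $\mathcal H$. Moreover, $|Tz|\le|z|$ for all $z$, and $T$ is Schur stable.*

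**Proof.** By (2), the stage cost at any $i\ge N$ equals $\|\sigma_i\|_P^2-\|\sigma_{i+1}\|_P^2$. Since $\sigma_i=F^{i-N}\sigma_N\to0$,

$$
V(z)=\sum_{i=0}^{\infty}\big(\|C\sigma_i\|_Q^2+\|\nu_i\|_R^2\big). \tag{7}
$$

If this quadratic form vanishes, then $\nu_i=0$ and $CA^i\sigma_0=0$ for all $i$, so $z=0$ by observability. Finally, $|T^jz|^2$ is the $j$-th tail of the convergent series (7), so it decreases to zero for every $z$. $\square$

### 3.2 Closed-loop property analysis

Let $\mathcal F_k\subseteq\mathcal H$ be the convex set of plans satisfying (4) and (5). The optimal plan $z_k$ is the point of $\mathcal F_k$ nearest to the origin. Theorems 1 and 2 below are Theorems 1 and 2 of [1]. The first follows from the usual shift argument [3].

**Theorem 1 (Recursive feasibility).** *For the model and controller of Section 2, suppose that $\mathcal F_0\ne\emptyset$. Then, for all $k\ge0$, the online problem is feasible, $Tz_k\in\mathcal F_{k+1}$, $x_k\in\mathcal X$ and $u_k\in\mathcal U$.*

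**Proof.** Suppose that $\mathcal F_k\neq\emptyset$, and write $z_k=(\sigma_i,\nu_i)_{i\ge0}$. The shift $Tz_k$ satisfies (5), because $\sigma_N\in\mathcal S_f$ gives $(\sigma_N,K\sigma_N)\in\mathcal S\times\hat{\mathcal U}$ and $F\sigma_N\in\mathcal S_f$. It satisfies (4) at time $k+1$, because (1) and (6) give

$$
s_{k+1}-\sigma_1=F(s_k-\sigma_0)+\bar w_k\in\mathcal Z_s .
$$

Also, $x_k\in\hat x_k\oplus\mathcal Z_x\subseteq\mathcal X$ and $u_k\in\hat u_k\oplus K\mathcal Z_s\subseteq\mathcal U$. The claim follows by induction. $\square$

**Theorem 2 (Closed-loop robustness).** *For the model and controller of Section 2, suppose that Assumption 1 holds and $\mathcal F_0\neq\emptyset$. Then, for all error sequences allowed in (1), as $k\to\infty$:*

*(a) $\hat s_k\to0$, $\hat x_k\to0$ and $\hat u_k\to0$;*

*(b) $s_k\to\mathcal Z_s$, $u_k\to K\mathcal Z_s$ and $x_k\to\mathcal Z_x$.*

**Proof.** Write $z_{k+1}=Tz_k+d_k$. By Theorem 1 and convexity, $z_{k+1}-td_k\in\mathcal F_{k+1}$ for $0\le t\le1$. Its norm is least at $t=0$, so $\langle z_{k+1},d_k\rangle\le0$. Therefore

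$$
|z_{k+1}|^2+|d_k|^2\;\le\;|z_{k+1}-d_k|^2\;=\;|Tz_k|^2\;\le\;|z_k|^2. \tag{8}
$$

Summing gives $\sum_k|d_k|^2\le|z_0|^2$. Thus $(z_k)$ is the state of the Schur stable system $z_{k+1}=Tz_k+d_k$ with input in $\ell^2$. It lies in $\ell^2$, and hence tends to zero.

This proves (a), since $\hat s_k$, $\hat x_k$ and $\hat u_k$ are fixed linear functions of $z_k$. Part (b) follows from $s_k-\hat s_k\in\mathcal Z_s$, $u_k-\hat u_k\in K\mathcal Z_s$ and $x_k-\hat x_k\in\mathcal Z_x$. $\square$

This completes the proof of the main theorem. The rest of the paper is supplementary.

**Remark 2.** The convergence is exponential. Let $g=\sum_{j\ge0}|T^j|$, using the operator norm on $\mathcal H$, and let $\kappa=2g^2$. Young's inequality and (8), applied from time $k$ on, give

$$
\tau_k:=\sum_{j\ge k}|z_j|^2\le g^2\Big(|z_k|^2+\sum_{j\ge k}|d_j|^2\Big)\le\kappa|z_k|^2 .
$$

Hence $\tau_{k+1}=\tau_k-|z_k|^2\le(1-1/\kappa)\tau_k$, and so $|z_k|^2\le\kappa(1-1/\kappa)^k|z_0|^2$. The constant $\kappa$ depends on neither the constraint sets nor the errors.

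**Remark 3.** A variant in [1] replaces $C^\top QC$ by a matrix $\tilde Q\succ0$ in (2) and (3). The proofs above apply to it without Assumption 1, which served only to make (7) positive definite.

We turn to point-wise convergence. For $w_o=0$, the analysis in [1] uses

$$
\|\bar w_k\|\le L_s\|s_k\|+L_u\|u_k\|,\qquad v_k=v(s_k)\ \text{ with }\ v(s)\to v(0)=0\ \text{ as } s\to0. \tag{9}
$$

Theorem 3 of [1] asserts that the real state then converges to the origin if

$$
E=(L_sI+L_uK^\top K)\,\Big\|\sum_{j\ge0}F^j\Big\|\quad\text{is Schur stable.} \tag{10}
$$

With $G(\zeta)=(\zeta I-F)^{-1}$, condition (10) reads $(L_s+L_u\|K\|^2)\|G(1)\|<1$. It tests only the zero frequency, and Section 4.2 shows that this is insufficient. Put $\|G\|_\infty=\max_{|\zeta|=1}\|G(\zeta)\|$, and likewise for $KG$. The classical small-gain argument [15] gives the following replacement.

**Theorem 3 (Point-wise convergence).** *In addition to the hypotheses of Theorem 2, suppose that (9) holds and*

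$$
\gamma:=L_s\|G\|_\infty+L_u\|KG\|_\infty<1. \tag{11}
$$

*Then $s_k\to0$, $u_k\to0$ and $x_k\to0$.*

**Proof.** The sequence $c_k=\hat u_k-K\hat s_k$ lies in $\ell^2$, because $(z_k)$ does. By (1) and (6),

$$
u_k=Ks_k+c_k,\qquad s_{k+1}=Fs_k+Bc_k+\bar w_k .
$$

Write $s=r+y$, where $r\in\ell^2$ is the response to $s_0$ and $Bc$, and $y$ is the response to $\bar w$ with $y_0=0$.

Let $\|\cdot\|_{[t]}$ be the $\ell^2$ norm over times $0,\dots,t$. Causality and Parseval's identity give $\|y\|_{[t]}\le\|G\|_\infty\|\bar w\|_{[t]}$ and $\|Ky\|_{[t]}\le\|KG\|_\infty\|\bar w\|_{[t]}$. By (9), for every $t$,

$$
\|\bar w\|_{[t]}\le L_s\|r\|_{\ell^2}+L_u\|Kr+c\|_{\ell^2}+\gamma\|\bar w\|_{[t]} .
$$

Since $\gamma<1$, we get $\bar w\in\ell^2$. Hence $s$ and $u$ lie in $\ell^2$ and tend to zero, and $x_k=Cs_k+v(s_k)\to0$. $\square$

**Remark 4.** One has $\|G\|_\infty\le\sum_j\|F^j\|$. So if the norm in (10) is moved inside the sum, the resulting condition implies (11) whenever $\|K\|\ge1$.

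## 4 Illustrative examples

In both examples the plant is scalar and smooth, $w_o=0$, $Q=R=1$, $N=3$ and $\mathcal S_f=\{0\}$. Both satisfy Assumptions 2–5 of [1]:

- $\Psi$ is Lipschitz, has linearly independent components, and vanishes at $0$.
- The model is stabilizable and observable.
- The origin is interior to $\mathcal S$ and to $\hat{\mathcal U}$.

### 4.1 A nonconvex tube

This example shows that convexity of $\mathcal Z_s$ cannot be dropped from Theorem 2. Its matrices are chosen by hand rather than fitted. Neither our proof nor that of [1] uses the fitting.

Let $\mathcal X=[-4,4]$ and $\mathcal U=[-2,2]$. Choose smooth $\psi_2,\psi_3:\mathbb R\to[0,1]$ that vanish on $[-3,3]$ and are linearly independent on $\mathcal X$. Let $f(x,u)=u+\psi_2(x)$, $\Psi=(x,\psi_2,\psi_3)$, and

$$
A=\begin{bmatrix}0&1&0\\0&0&1\\0&0&0\end{bmatrix},\qquad
B=C^\top=\begin{bmatrix}1\\0\\0\end{bmatrix},\qquad
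K=\begin{bmatrix}0&0&-1\end{bmatrix}.
$$

Since $f(\mathcal X\times\mathcal U)\subseteq[-2,3]$, the errors are $\bar w=(0,-\psi_3(x),0)$ and $v=0$. Take $\bar{\mathcal W}=\{0\}\times[-1,0]\times\{0\}$ and $\mathcal V=\{0\}$. The map $F(a,b,c)=(b-c,c,0)$ is nilpotent. Let

$$
\mathcal Z_s=\{(1,0,-1)\}\ \cup\ \big(\{1\}\times[-2,-1]\times\{0\}\big)\ \cup\ \big([-2,0]\times[-1,0]\times\{0\}\big).
$$

The map $e\mapsto Fe+\bar w$ sends the first piece into the second, and the other two into the third. So $\mathcal Z_s$ is robust positively invariant. It gives $\mathcal X\ominus\mathcal Z_x=[-2,3]$ and $\hat{\mathcal U}=[-2,1]$.

By (7), a plan with $\sigma_0=(a,b,c)$ costs

$$
V=a^2+(b+\nu_0)^2+\nu_0^2+(c+\nu_1)^2+\nu_1^2+2\nu_2^2\ \ge\ a^2+\tfrac12(b^2+c^2).
$$

At $x=1$ we have $s=(1,0,0)$, and (4) forces $c=1$, $b\ge1$ or $a\ge1$. Thus $V\ge\frac12$. The feasible plan with $\sigma_0=(0,0,1)$ and $(\nu_0,\nu_1,\nu_2)=(0,-\frac12,0)$ attains this value, so it is one of the minimizers. It gives $u=1$ and $x^+=1$.

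If this minimizer is selected at every step, then $\hat x_k=\hat u_k=0$, but $\hat s_k=(0,0,1)$ and $\operatorname{dist}(s_k,\mathcal Z_s)=1$ for all $k$. In particular, the cost decrease, observability and $\Psi(0)=0$ do not by themselves imply $\hat s_k\to0$.

### 4.2 An oscillation allowed by condition (10)

Let $\psi(x)=\frac14\sin(\pi x/2)$, $\Psi=(x,\psi)$, and

$$
f(x,u)=-\tfrac34x-\psi(x)+u,\qquad \mathcal X=[-10,10],\qquad \mathcal U=[-1,1].
$$

Take $K=0$ and

$$
A=F=\begin{bmatrix}-3/4&-1\\0&0\end{bmatrix},\qquad B=C^\top=\begin{bmatrix}1\\0\end{bmatrix}.
$$

Then $v=0$ and $\bar w=(0,\psi(f(x,u)))$, so $\|\bar w\|\le\frac\pi8\big(\frac54\|s\|+|u|\big)$. Thus (9) holds with $L_s=L_u=\frac12$. Moreover,

$$
\sum_{j\ge0}F^j=\begin{bmatrix}4/7&-4/7\\0&1\end{bmatrix}
$$

has Frobenius norm $9/7$. The spectral radius of $E$ is therefore at most $9/14$, and (10) holds.

Choose the convex sets

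$$
\bar{\mathcal W}=[-\tfrac12,\tfrac12]^2,\qquad \mathcal V=[-1,1],\qquad \mathcal Z_s=[-8,8]\times[-1,1].
$$

Then $F\mathcal Z_s\oplus\bar{\mathcal W}$ lies in the interior of $\mathcal Z_s$, and $\mathcal Z_x=[-9,9]$ lies in the interior of $\mathcal X$. Since $\Psi(\pm1)\in\mathcal Z_s$, the zero plan is the unique optimizer at $x=\pm1$, and it gives $u=0$. But $f(\pm1,0)=\mp1$. From $x_0=1$ the closed loop is $x_k=(-1)^k$, which does not converge.

The example survives the regularized least-squares identification used in [1]. Sample $(x,u)$ independently from the three points $(1,1)$, $(2,-\frac12)$ and $(4,1)$, and take any data set containing all three. Their successors are $0,-2,-2$, where $\psi$ vanishes, so the matrices above fit the data exactly. The regressors $(\Psi(x),u)$ are

$$
(1,\tfrac14,1),\qquad(2,0,-\tfrac12),\qquad(4,0,1),
$$

which are linearly independent. Hence the fitted matrices tend to $A,B,C$ as the regularization weights tend to zero.

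Observability, Schur stability, the error bounds, the set inclusions and (10) all hold with a margin, so they persist for small positive weights. The zero plan remains optimal at $x=\pm1$, and the orbit is unchanged. Thus Theorem 3 of [1] is false as printed.

## 5 Conclusions

For an observable lifted model and convex design sets, r-KMPC selects the feasible plan of least norm. From any feasible start, inequality (8) makes the corrections to the shifted plans square-summable. Stability of the shift then gives the robustness theorem of [1], with an exponential rate. Under the proportional error bound (9), the real state converges to the origin if (11) holds, whereas the printed condition (10) is not sufficient.
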